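\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_{\mathbb{P}_n}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Bi}{\mathsf{B}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\dro}{\beta_n^{DRO}}
\newcommand{\adro}{\beta_n^{ADRO}}
\newcommand{\udro}{\beta_n^{UDRO}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The Price of Uniformly Adjusting the Wasserstein\\ Distributionally Robust Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
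The adjusted Wasserstein distributionally robust (WDRO) estimator of Xie and Huo is asymptotically unbiased at each fixed nonzero parameter, at no cost in variance. We ask what it costs to remove the bias \emph{uniformly} in the parameter. In linear and logistic regression, an explicit transformation of the WDRO estimator brings the worst-case asymptotic bias below any $\epsilon>0$. The least worst-case asymptotic mean squared error compatible with this bias has the exact order $\omega^{-p}e^{2r\omega}$, where $\omega=\sqrt{2\log(1/\epsilon)}$ and $r,p$ are explicit. For isotropic features we also find the leading constant, which involves the Kullback--Leibler distance from an explicit law to the Gaussian location mixtures. Finally, for every feature covariance, we find the price, including its leading constant, of de-biasing a coordinate of the square-root Lasso while keeping its zeros.
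\end{abstract}

\section{Introduction}

Wasserstein distributionally robust optimization (WDRO) fits a model against the least favorable distribution in a Wasserstein ball around the data (Mohajerin Esfahani and Kuhn, 2018). In regression it acts as a norm penalty (Blanchet et al., 2019). At the usual radius $\tau/\sqrt n$, the resulting estimator $\dro$ has a bias of the same order as its standard deviation (Blanchet et al., 2022).

Xie and Huo (2024) remove this bias by transforming $\dro$. Their adjusted estimator $\adro$ has a centered normal limit with unchanged covariance. This is a statement about a fixed ground-truth parameter $\beta_*\neq0$, and their formulas for the generalized linear model divide by $\|\dro\|$. When $\beta_*$ is of order $n^{-1/2}$, however, $\dro$ is exactly zero with probability bounded away from zero. Such parameters are the ones that the data can barely distinguish from zero, and they exist at every sample size. This leads to our question: \emph{can a transformation of the WDRO estimator remove its bias uniformly in the parameter, and at what cost?}

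We answer it for linear and logistic regression in $d$ dimensions. Errors are standardized so that maximum likelihood has asymptotic mean squared error $d$. Let $\mathcal M(\epsilon)$ be the least worst-case asymptotic mean squared error among adjustments with worst-case asymptotic bias at most $\epsilon$. Let $\Sigma$ be the second-moment matrix of the features, and let $k$ be the multiplicity of its largest eigenvalue. We prove that, as $\epsilon\to0$,
\begin{equation}\label{headline}
\mathcal M(\epsilon)\asymp\omega^{-p}e^{2r\omega},\qquad
\omega=\sqrt{2\log\frac1\epsilon},\quad r=\frac{\tau}{\sqrt{\lambda_{\max}(\Sigma)}},\quad
p=\begin{cases}d+2,&k=d,\\ (d+k+2)/2,&k<d.\end{cases}
\end{equation}
Thus the bias can be made uniformly as small as we wish, but not zero. The price is larger than every power of $\log(1/\epsilon)$ and smaller than every power of $1/\epsilon$. When $k=d$ we determine $\mathcal M(\epsilon)$ up to a factor $1+o(1)$.

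The upper bound is attained by adding an oscillating correction to $\adro$. The correction does not change the limit law at any fixed $\beta_*\neq0$. The lower bound allows the estimator to use the whole sample whenever $\dro\neq0$, so it also measures the price of keeping the zeros that WDRO produces. In this form the question is natural for the square-root Lasso, which is the WDRO estimator for the $\ell_\infty$ transport cost. There we obtain the leading constant for every $\Sigma$.

\subsection{Related Work}

Limit laws for WDRO estimators at a fixed distribution are given by Bartl et al.\ (2021) and Blanchet et al.\ (2022). Stefansson et al.\ (2026) characterize when zero solves WDRO linear regression. Moving-parameter limits of penalized estimators go back to Knight and Fu (2000) and P\"otscher and Leeb (2009), and our Theorem~\ref{expansion} is of that type. Leeb and P\"otscher (2008) show that consistent variable selection makes the maximal scaled risk unbounded. Our estimators do not select consistently, and their risk diverges only because of the bias constraint. The de-biased Lasso (Zhang and Zhang, 2014; Javanmard and Montanari, 2014) avoids our lower bound by giving up sparsity.

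The closest statistical results concern problems without an unbiased estimator. Doss and Sethuraman (1989) and Liu and Brown (1993) show that in such problems the variance diverges as the bias is removed; see also Hirano and Porter (2012). M\"uller and Wang (2019) compute nearly unbiased estimators numerically. Low (1995) finds the bias--variance trade-off for linear functionals in Gaussian models, and Derumigny and Schmidt-Hieber (2023) prove lower bounds in nonparametric and high-dimensional models. These two works do not restrict the estimator to be constant on a set, and in fixed dimension that restriction is the source of our trade-off. The divergence of $\mathcal M(\epsilon)$ is what this literature would predict. To our knowledge, its rate was not known even for a thresholded scalar normal observation.

Several analytic ideas below are borrowed. The factor $e^{2r\omega}$ is familiar from the concentration of band-limited functions (Fuchs, 1964), and functions such as $\cos(\Omega\sqrt{t^2-r^2})$ are classical extremal functions (Logan, 1988). High-pass functions (Logan, 1965) that vary slowly on an interval are called suboscillatory (Eliezer and Bahabad, 2017; Chremmos et al., 2017). Cancelling low frequencies and letting the heat kernel damp the others is the strategy of Lebeau and Robbiano (1995). Our leading constant combines Szeg\H{o}'s extremal problem (Hoffman, 1962) with a duality like that of mixture likelihoods (Lindsay, 1983).

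\subsection{Organization of this Paper}

Section~\ref{technique} solves the adjustment problem for one Gaussian observation. Section~\ref{wdro} describes the WDRO estimator along arbitrary parameter sequences. Section~\ref{proposed} defines the new estimator and states \eqref{headline} precisely. Section~\ref{lasso} treats the square-root Lasso, and Section~\ref{discussion} discusses the scope of the results. All proofs are in Appendix~\ref{proofs}.

\section{Uniform Adjustment Technique}\label{technique}

In this section we de-bias an estimator of a normal mean that must vanish on a given set. Throughout, $\|\cdot\|$ is the Euclidean norm, $\varphi$ is the $\mathcal N(0,I_d)$ density, $K_r$ is the centered closed ball of radius $r$, and $\omega=\sqrt{2\log(1/\epsilon)}$. We write $\sim$ when a ratio tends to one, and $\lesssim$, $\asymp$ for one-sided and two-sided bounds up to constants.

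Let $Z\sim\mathcal N(h,I_d)$, and let $K$ be a centered ellipsoid. An estimator of $h$ that vanishes on $K$ has the form $Z-u(Z)$, where $u(z)=z$ on $K$. Put
\[
\Bi(u)=\sup_h\|(\varphi*u)(h)\|,\qquad \V(u)=\sup_h\,(\varphi*\|u\|^2)(h).
\]
The estimator has worst-case bias $\Bi(u)$, and its worst-case root mean squared error is within $\sqrt d$ of $\sqrt{\V(u)}$. For the Lasso we also need functions equal to one on $K$. With the notation $z^0=1$ and $z^1=z$, define
\[
V_l(K,\epsilon)=\inf\{\V(u):\ u(z)=z^l\text{ a.e.\ on }K,\ \Bi(u)\le\epsilon\},\qquad l\in\{0,1\}.
\]
We call $u$ a \emph{regular correction} if it equals $z^l$ on $K$, is bounded and almost everywhere continuous, and tends to zero at infinity.

\subsection{An Explicit Correction}

Convolution with $\varphi$ damps the frequency $\Omega$ by the factor $e^{-\Omega^2/2}$. We therefore extend $z^l$ from $K_r$ to a function with no frequencies below $\Omega$. Let $m\ge1$ be an integer, let $Q$ be a real polynomial with $Q(0)=0$, and set
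\[
\Phi(s)=\exp Q\Big(\frac{ir-s}{ir+s}\Big),\qquad \chi(s)=\Im\big(e^{i\Omega s}\Phi(s)\big),\qquad
\mathcal W(y)=e^{\Omega y}(r^2-y^2)^{m/2-1}y .
\]
Define $q_{m,r}(t)=1$ for $0\le t\le r$, and
\begin{equation}\label{chirp}
q_{m,r}(t)=-\frac{2}{\pi t^{m}}\int_0^r\frac{t^2\chi(s)}{(s^2+y^2)\Phi(iy)}\,\mathcal W(y)\,dy,\qquad t>r,\quad s=\sqrt{t^2-r^2}.
\end{equation}
The choice $Q=0$, for which $\Phi=1$ and $\chi(s)=\sin(\Omega s)$, already gives the optimal order. The polynomial only serves to optimize the constant.

\begin{proposition}[Explicit Correction]\label{correction}
The function $q_{m,r}$ has the following properties.
\begin{itemize}
\item[a.] If $Q=0$, then $|q_{m,r}(t)|\lesssim\min\{1,(r/t)^m\}(1+r\Omega)^{-m/2}e^{r\Omega}$ for all $r,\Omega,t>0$, with a constant depending only on $m$.
\item[b.] For fixed $r$ and $Q$, as $\Omega\to\infty$, uniformly in $t>r$,
\[
q_{m,r}(t)=-\frac{2\mathcal I}{\pi t^m}\big(\chi(s)+o(1)\big),\qquad
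\mathcal I:=\int_0^r\mathcal W(y)\,dy\sim\frac{\Gamma(m/2)}2\Big(\frac{2r}\Omega\Big)^{m/2}e^{r\Omega}.
\]
\item[c.] If $m=d+2l$, then $u(z)=z^lq_{m,r}(\|z\|)$ is a regular correction for $K_r$. For $\Omega\ge2$ it satisfies $\Bi(u)\lesssim\Omega^Ne^{-\Omega^2/2}\sup\|u\|$, where $N$ and the constant depend only on $d$.
\end{itemize}
\end{proposition}

By Proposition~\ref{correction}, the bias is at most $e^{r\Omega-\Omega^2/2}$ and $\V(u)$ is at most $e^{2r\Omega}$, up to powers of $\Omega$. This suggests taking $\Omega$ slightly above $\omega+r$.

\subsection{Optimality of the Correction}

Let $\nu$ be the probability law on $\R^d$ with density
\[
\nu(z)=\frac{2r}{\pi a_d\|z\|^d\sqrt{\|z\|^2-r^2}},\qquad\|z\|>r,
\]
where $a_d$ is the area of the unit sphere and $a_1=2$. For $d=1$, this is the law of the point at which planar Brownian motion from the origin first hits $\R\setminus(-r,r)$. Define
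\[
\kappa_d(r)=\inf_\Pi\mathrm{KL}(\nu\,\|\,\varphi*\Pi),
\]
where $\Pi$ ranges over probability measures on $\R^d$. A mixing density proportional to $(1+\|h\|)^{-d-1}$ shows that $\kappa_d(r)$ is finite.

\begin{theorem}[Balls]\label{ball}
For $d\ge1$, $r>0$ and $l\in\{0,1\}$, as $\epsilon\to0$,
\[
V_l(K_r,\epsilon)\sim\frac{\Gamma(d/2+l)^2}{2\pi^2(2r)^d}\;e^{2r^2-\kappa_d(r)}\;\omega^{-(d+2l)}e^{2r\omega}.
\]
This value is asymptotically attained by regular corrections $u_\epsilon$ with $\Bi(u_\epsilon)=o(\epsilon)$.
\end{theorem}

The proof explains the constant. The function $\Phi$ reshapes the amplitude of the correction, but it cannot change the geometric mean of that amplitude under $\nu$. The best shape spreads the variance over the values of $h$, and $\Pi$ plays the role of a least favorable prior.

\begin{theorem}[Ellipsoids]\label{ellipsoid}
Let $K$ be a centered ellipsoid whose shortest semi-axis has length $r$ and multiplicity $k<d$. As $\epsilon\to0$,
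\[
V_1(K,\epsilon)\asymp\omega^{-(d+k+2)/2}e^{2r\omega}.
\]
This order is attained by regular corrections $u_\epsilon$ with $\Bi(u_\epsilon)=o(\epsilon)$.
\end{theorem}

Theorem~\ref{ellipsoid} shows that the lengths of the longer axes affect only the constant.

\section{WDRO Problem}\label{wdro}

We now show that the Gaussian problem of Section~\ref{technique} describes the WDRO estimator.

\subsection{Problem Formulation}

\begin{assumption}\label{model}
The pairs $(\X_i,Y_i)$, $i\le n$, are independent copies of $(\X,Y)$. The law of $\X\in\R^d$ is fixed, with $\E\|\X\|^2<\infty$ and $\Sigma=\E[\X\X^\top]\succ0$. Under the parameter $\beta$, one of the following models holds.
\begin{itemize}
\item[a.] Linear regression: $Y\mid\X\sim\mathcal N(\langle\X,\beta\rangle,1)$, with loss $L(t,y)=(t-y)^2/2$.
\item[b.] Logistic regression: $P_\beta(Y=y\mid\X)=(1+e^{-y\langle\X,\beta\rangle})^{-1}$ for $y=\pm1$, with loss $L(t,y)=\log(1+e^{-yt})$.
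\end{itemize}
The ground-truth parameter lies in a compact neighborhood $B_0$ of the origin, and $B_0$ lies in the interior of a compact convex set $B$.
\end{assumption}

Any other known noise variance reduces to one by scaling. Let $L'$ and $L''$ be the derivatives of the loss in $t$, evaluated at $(\langle\X,\beta\rangle,Y)$. In both models $L''$ does not depend on $Y$. Put
\[
C(\beta)=\E[L''\X\X^\top],\qquad S(\beta)=\sqrt{\E[L'']},\qquad J=C(0)=S(0)^2\Sigma .
\]
The WDRO estimator is a measurable choice of
\[
\dro\in\arg\min_{\beta\in B}\Psi_n(\beta),\qquad
\Psi_n(\beta)=\sup_{P:\,W_2(P,\mathbb P_n)\le\rho_n}\E_P[L(\langle\X,\beta\rangle,Y)],\qquad\rho_n=\frac\tau{\sqrt n}.
\]
Here $\tau>0$, $\mathbb P_n$ is the empirical distribution, and $W_2$ is the 2-Wasserstein distance in which features move in $\R^d$ at Euclidean cost and responses cannot move. The adjusted estimator of Xie and Huo (2024, Section 5.3) is
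\begin{equation}\label{adro}
\adro=\dro+\frac{\tau}{\sqrt n}\sqrt{\En[L'']}\,\big(\En[L''\X\X^\top]\big)^{-1}\frac{\dro}{\|\dro\|},
\end{equation}
with $L''$ evaluated at $\dro$. We set $\adro=0$ when \eqref{adro} is undefined.

\subsection{Asymptotic Distribution under Moving Parameters}

\begin{theorem}[Uniform Expansion]\label{expansion}
Let Assumption~\ref{model} hold, and let $K=\{z:z^\top\Sigma z\le\tau^2\}$. For any sequence $\beta_n\in B_0$, put $J_n=C(\beta_n)$ and
\[
U_n=-\frac1{\sqrt n}\sum_{i=1}^nL'(\langle\X_i,\beta_n\rangle,Y_i)\X_i,\qquad
h_n=\sqrt nJ_n^{1/2}\beta_n,\qquad Z_n=h_n+J_n^{-1/2}U_n .
\]
Under $P_{\beta_n}$, we have $Z_n-h_n\Rightarrow\mathcal N(0,I_d)$, the events $\{\dro=0\}$ and $\{Z_n\in K\}$ agree with probability tending to one, and
\[
\sqrt nJ_n^{1/2}\adro=Z_n\mathbf 1\{Z_n\notin K\}+o_p(1).
\]
\end{theorem}

By Theorem~\ref{expansion}, $\adro$ is asymptotically a hard-thresholding estimator. If $h_n\to h$, its standardized bias is $-\int_Kz\varphi(z-h)\,dz$. Pairing $z$ with $-z$ shows that this vector has a negative inner product with $h$ for every $h\ne0$. Hence \eqref{adro} does not remove the bias uniformly.

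\section{Proposed Uniformly Adjusted WDRO Estimator}\label{proposed}

This section defines the price of a uniform adjustment and an estimator that attains it.

\subsection{Definition}

\begin{definition}[Price of Adjustment]\label{price}
A sequence of estimators $\widehat\beta_n$ is an \emph{adjustment} if, on the event $\{\dro=0\}$, it equals a measurable function of $\X_1,\dots,\X_n$. It has the \emph{guarantee} $(\epsilon,M)$ if, for every sequence $\beta_n\in B_0$, the errors
\[
\sqrt n\,C(\beta_n)^{1/2}(\widehat\beta_n-\beta_n)
\]
are tight under $P_{\beta_n}$, and each subsequential limit $\mathcal E$ satisfies $\|\E[\mathcal E]\|\le\epsilon$ and $\E\|\mathcal E\|^2\le M$. We let $\mathcal M(\epsilon)$ be the infimum of the $M$ for which some adjustment has the guarantee $(\epsilon,M)$.
\end{definition}

Every measurable transformation of $\dro$ and the features is an adjustment, including \eqref{adro}. So is every estimator that vanishes whenever $\dro$ does. Adjustments may depend on the law of $\X$.

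\begin{definition}[Uniformly Adjusted WDRO Estimator]
Let $u_\epsilon$ be the correction with $l=1$ given by Theorem~\ref{ball} or~\ref{ellipsoid} for $K=\{z:z^\top\Sigma z\le\tau^2\}$. Define
\[
\udro=\adro-\frac1{\sqrt n}J^{-1/2}u_\epsilon\big(\sqrt nJ^{1/2}\adro\big).
\]
\end{definition}

This estimator uses only $\dro$, the features and $\Sigma$, and it vanishes when $\dro$ does.

\subsection{Optimal Bias--Variance Trade-off}

\begin{theorem}[Price of Uniform Adjustment]\label{main}
Under Assumption~\ref{model}, the order \eqref{headline} holds as $\epsilon\to0$. If $\Sigma$ is a multiple of the identity, then
\[
\mathcal M(\epsilon)\sim\frac{\Gamma(d/2+1)^2}{2\pi^2(2r)^d}\;e^{2r^2-\kappa_d(r)}\;\omega^{-(d+2)}e^{2r\omega}.
\]
For small $\epsilon$, the estimator $\udro$ has a guarantee $(\epsilon,M_\epsilon)$ in which $M_\epsilon$ satisfies the same asymptotic relations. Moreover, at every fixed $\beta_*\in B_0\setminus\{0\}$,
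\[
\sqrt n(\udro-\beta_*)\Rightarrow\mathcal N\big(0,C(\beta_*)^{-1}\big).
\]
\end{theorem}

Since $\mathcal M(\epsilon)\to\infty$, no adjustment has a guarantee $(0,M)$ with $M<\infty$. The asymptotic price is the same in the two models, and it is paid only at parameters of order $n^{-1/2}$.

\begin{remark}[Actual Moments]
As in Xie and Huo (2024), bias and mean squared error refer to limit laws. The lower bound also applies to actual moments. Suppose the suprema over $B_0$ of the standardized bias and mean squared error have upper limits at most $\epsilon$ and $M$. Then uniform integrability and Fatou's lemma give the guarantee $(\epsilon,M)$.
\end{remark}

\section{Uniform Adjustment of the Square-Root Lasso}\label{lasso}

Consider linear regression with features transported at $\ell_\infty$ cost and no constraint on $\beta$. By Blanchet et al.\ (2019), the WDRO estimator is then the square-root Lasso:
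\[
\dro\in\arg\min_{\beta\in\R^d}\Big\{\sqrt{\En(Y-\langle\X,\beta\rangle)^2}+\rho_n\|\beta\|_1\Big\}.
\]
Fix a coordinate $j$. We allow any estimator $\widehat\beta_{n,j}$ that is zero whenever $\beta^{DRO}_{n,j}=0$. Least squares refitted on the selected variables is one example. Put
\[
\sigma^2=(\Sigma^{-1})_{jj},\qquad\gamma=\Sigma_{-j,-j}^{-1}\Sigma_{-j,j},
\]
with $\gamma=0$ if $d=1$. Define $\mathcal M_j(\epsilon)$ as in Definition~\ref{price}, using this class of estimators and the errors $\sqrt n(\widehat\beta_{n,j}-\beta_{n,j})/\sigma$.

\begin{theorem}[Price of Keeping the Zeros]\label{lassothm}
In the linear model of Assumption~\ref{model}, let $r=\tau\sigma$. As $\epsilon\to0$,
\[
\mathcal M_j(\epsilon)\sim\frac{e^{2r^2-\kappa_1(r)}}{16\pi r}\left(\frac{4r^2\|\gamma\|_1^2}{\omega}+\frac1{\omega^3}\right)e^{2r\omega}.
\]
The same holds for the ordinary Lasso, which minimizes $\En[L]+\rho_n\|\beta\|_1$.
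\end{theorem}

Correlation between the features enters Theorem~\ref{lassothm} twice. It increases $r$ through the variance inflation factor. It also moves the interval on which the coordinate is set to zero away from the origin, and any such shift costs a factor of order $\omega^2$.

\section{Discussion}\label{discussion}

Adjusting the WDRO estimator is free at a fixed nonzero parameter, while a uniform adjustment has the price \eqref{headline}. Although this price grows slowly in $1/\epsilon$, it grows quickly in the radius. A user who needs uniformly small bias and does not need the zeros should therefore use maximum likelihood.

Our results keep $d$ and $\tau$ fixed and let $n\to\infty$ before $\epsilon\to0$. For the Euclidean cost with anisotropic features, we have found the order but not the leading constant. We have not treated Poisson regression, whose worst-case loss is infinite at nonzero parameters unless the features are constrained.

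\appendix
\section{Proof}\label{proofs}

Implied constants never depend on $\Omega$ or $\epsilon$. The exponent $N$ may change between occurrences.

\subsection{Proof of Proposition \ref{correction}}
\begin{proof}
On the closed upper half-plane, $\Phi$ is holomorphic and $\Phi$, $1/\Phi$, $\Phi'$ are bounded. Also $\Phi(iy)>0$ for $y\ge0$, $\Phi(ir)=1$, and $\Phi(-s)=\overline{\Phi(s)}$ for real $s$.

\textbf{a.} For $y\ge r/2$ we have $t^2/(s^2+y^2)\le4$. For $y<r/2$, the bound $|\chi(s)|\le\min\{1,\Omega s\}$ gives $yt^2|\chi(s)|/(s^2+y^2)\le y+r^2\Omega/2$. Substituting $y=rv$, we obtain for $t>r$
\[
|q_{m,r}(t)|\lesssim\Big(\frac rt\Big)^m\Big[\int_{1/2}^1e^{r\Omega v}(1-v)^{m/2-1}dv+(1+r\Omega)e^{r\Omega/2}\Big].
\]
Both terms in the bracket, and the number one, are $\lesssim(1+r\Omega)^{-m/2}e^{r\Omega}$.

\textbf{b.} Laplace's method at $y=r$ gives the asymptotics of $\mathcal I$ and shows that the density $\mathcal W/\mathcal I$ concentrates at $r$. Since $\chi(0)=0$, we still have $|\chi(s)|\lesssim\min\{1,(1+\Omega)s\}$. As in part a, the range $y<r/2$ contributes $O(\Omega e^{r\Omega/2})=o(\mathcal I)$ to the integral in \eqref{chirp}. On $[r/2,r]$, the factor $t^2/((s^2+y^2)\Phi(iy))$ is bounded and tends to one as $y\to r$, uniformly in $s$.

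\textbf{c.} The same estimates give $|q_{m,r}(t)|=O(t^{-m})$ on $t>r$ for each $\Omega$, so $u$ is regular. Let $f$ be a Schwartz function with Fourier transform supported in $K_\Omega$. We first show that $\int uf=0$.

Let $F(t)$ be any component of $t^{-l}\int_{\|\theta\|=1}\theta^lf(t\theta)\,d\theta$. It is even, entire, of exponential type at most $\Omega$, and rapidly decreasing on $\R$. The corresponding component of $\int uf$ is $\int_0^\infty q_{m,r}(t)F(t)t^{m-1}dt$. The function $G(s)=F(\sqrt{r^2+s^2})$ has the same four properties. By the Phragm\'en--Lindel\"of theorem, $|sG(s)|e^{-\Omega|\Im s|}$ is bounded. Hence $sG(s)e^{i\Omega s}\Phi(s)$ is bounded and holomorphic on the closed upper half-plane. Poisson's formula at $iy$, with $s$ and $-s$ paired, reads
\[
yG(iy)=\frac{2e^{\Omega y}}{\pi\Phi(iy)}\int_0^\infty sG(s)\chi(s)\frac{y}{s^2+y^2}\,ds .
\]
Multiply by $(r^2-y^2)^{m/2-1}$ and integrate over $0<y<r$. Fubini's theorem applies because $sy/(s^2+y^2)\le1/2$. With $t^2=r^2-y^2$, the left side becomes $\int_0^rF(t)t^{m-1}dt$. With $t^2=r^2+s^2$, the right side becomes $-\int_r^\infty q_{m,r}(t)F(t)t^{m-1}dt$. Thus $\int uf=0$.

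Now take $\widehat f(\xi)=\widehat\varphi(\xi)\psi(\Omega(\Omega-\|\xi\|))$, where $\psi$ is smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. Applying the above to translates of $f$ gives $\varphi*u=(\varphi-f)*u$. The function $\widehat\varphi-\widehat f$ vanishes for $\|\xi\|\le\Omega-1/\Omega$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\|\varphi-f\|_{L^1}\lesssim\|\widehat\varphi-\widehat f\|_{H^d}\lesssim\Omega^Ne^{-\Omega^2/2},
\]
where $H^d$ is the Sobolev space. This proves the bias bound.
\end{proof}

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{test}
Let $\Omega\ge1$. Let $f$ be entire on $\mathbb C^d$, possibly vector-valued, and real on $\R^d$. Suppose that for some $N_0$,
\[
\|f(x+iy)\|\lesssim(1+\|x\|)^{-d-1}(1+\|y\|)^{N_0}e^{\Omega R},\qquad R=\sqrt{\|y\|^2+r^2}.
\]
Then $|\int\langle f,u\rangle|\lesssim\Omega^Ne^{\Omega^2/2}\,\Bi(u)$ whenever $\V(u)<\infty$.
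\end{lemma}
\begin{proof}
Let $\xi,\xi'$ be independent $\mathcal N(0,I_d)$ vectors, and put $\mu(h)=\E f(h+i\xi)$. The law of $\xi'+i\xi$ is invariant under multiplication by $e^{i\vartheta}$. The mean value property therefore gives $(\varphi*\mu)(z)=\E f(z+\xi'+i\xi)=f(z)$. Moreover,
\[
\int\|\mu\|\lesssim e^{\Omega^2/2}\int(1+\|y\|)^{N_0}e^{-(R-\Omega)^2/2}dy\lesssim\Omega^{N_0+d}e^{\Omega^2/2}.
\]
Since $\varphi*\|u\|$ is bounded, Fubini's theorem gives $\int\langle f,u\rangle=\int\langle\mu,\varphi*u\rangle$.
\end{proof}

We apply Lemma~\ref{test} to the following functions. For real $\alpha\in C_c^\infty(0,\infty)$ and $\Omega$ beyond its support, put
\begin{equation}\label{EG}
E(s)=\int\alpha(x)e^{ixs}dx,\qquad G(s)=\int\alpha(x)\cos((\Omega-x)s)\,dx .
\end{equation}
Then $G$ is even and entire, and $G(s)=\Re(e^{-i\Omega s}E(s))$ for real $s$. Direct calculation and integration by parts give, for every $N$,
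\begin{equation}\label{Gbounds}
G(iy)=\tfrac12e^{\Omega y}E(iy)+O(1)\quad(y\ge0),\qquad|G(s)|\lesssim(1+|s|)^{-N}e^{\Omega|\Im s|}.
\end{equation}
If $D\succ0$, $z=x+iy\in\mathbb C^d$ and $s^2=z^\top Dz-r^2$, then $G(s)$ is entire in $z$. From $\Re s^2=x^\top Dx-y^\top Dy-r^2$ and $|s^2|\le x^\top Dx+y^\top Dy+r^2$ we get
\begin{equation}\label{sbounds}
(\Im s)^2\le y^\top Dy+r^2,\qquad1+\|x\|\lesssim(1+|s|)(1+\|y\|).
\end{equation}

In the next lemma and in the proof of Theorem~\ref{ball}, we write $t=\|z\|$ and $s=\sqrt{t^2-r^2}$ for real $z\notin K_r$. Under $\nu$ we have $s=r\tan(\vartheta/2)$ and $t=r/\cos(\vartheta/2)$, with $\vartheta$ uniform on $(0,\pi)$. Consequently,
\begin{equation}\label{means}
\frac{ir-s}{ir+s}=e^{i\vartheta},\qquad\int\log s\,d\nu=\log r,\qquad\int\log t\,d\nu=\log(2r).
\end{equation}
The lemma is a standard step in the proof of Szeg\H{o}'s theorem.

\begin{lemma}\label{szego}
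For every radial $W\ge0$ in $L^1(\nu)$, we have $\inf_Q\int|\Phi(s)|^2W\,d\nu=\exp\int\log W\,d\nu$.
\end{lemma}
\begin{proof}
The function $\log|\Phi(s)|^2=2\Re Q(e^{i\vartheta})$ ranges over all cosine polynomials with mean zero. Jensen's inequality gives the lower bound. By Fej\'er summation and dominated convergence, the infimum is unchanged if we allow every bounded function of $\vartheta$ with mean zero. Use $\int\log W_j\,d\nu-\log W_j$, where $W_j$ is $W$ clipped to $[1/j,j]$. Since $W/W_j\le1+W$, letting $j\to\infty$ gives the upper bound.
\end{proof}

\subsection{Proof of Theorem \ref{ball}}
\begin{proof}
Let $m=d+2l$ and $\kappa=\kappa_d(r)$. If $\Omega=\omega+r+o(1)$, Proposition~\ref{correction}b shows that the claimed expression is asymptotic to
\begin{equation}\label{target}
\frac2{\pi^2}\,\mathcal I^2(2r)^{-2(d+l)}e^{-\kappa}.
\end{equation}

\emph{Upper bound.} Fix $Q$, take $\Omega=\omega+r+\omega^{-1/2}$, and let $u(z)=z^lq_{m,r}(\|z\|)$. Proposition~\ref{correction} gives
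\begin{equation}\label{smallbias}
\Bi(u)\lesssim\Omega^Ne^{-(\Omega-r)^2/2}\le\Omega^Ne^{-\sqrt\omega}\,\epsilon=o(\epsilon).
\end{equation}
Put $v_0=t^{-2(d+l)}\mathbf 1\{t>r\}$. Uniformly outside $K_r$,
\[
\|u\|^2=\frac2{\pi^2}\,\mathcal I^2v_0\big(|\Phi|^2-\Re(e^{2i\Omega s}\Phi^2)+o(1)\big).
\]
The map $h\mapsto\varphi(\cdot-h)v_0\Phi^2$ is continuous into $L^1$ and tends to zero at infinity, so its range is relatively compact. The Riemann--Lebesgue lemma therefore removes the oscillating term uniformly in $h$. The set $K_r$ contributes $O(1)$, and hence
\[
\V(u)\sim\frac2{\pi^2}\,\mathcal I^2\sup_h\big(\varphi*(v_0|\Phi|^2)\big)(h).
\]

It remains to choose $Q$. The supremum equals the maximum of $\int v_0|\Phi|^2(\varphi*\Pi)\,dz$ over subprobability measures $\Pi$. These form a convex, vaguely compact set. The integral is affine and continuous in $\Pi$, because $\varphi*(v_0|\Phi|^2)$ is continuous and vanishes at infinity. It is convex in $Q$. Under these conditions, the minimax theorem of Fan (1953) allows us to interchange $\inf_Q$ and $\max_\Pi$.

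For fixed $\Pi$, let $\bar p$ be the average of $\varphi*\Pi$ over orthogonal transformations. It is a Gaussian location mixture of mass at most one. Lemma~\ref{szego} with $W=v_0\bar p/\nu$, together with \eqref{means}, gives
\[
\inf_Q\int v_0|\Phi|^2\bar p\,dz=(2r)^{-2(d+l)}\exp\int\log\frac{\bar p}\nu\,d\nu\le(2r)^{-2(d+l)}e^{-\kappa}.
\]
For each $\delta>0$, some $Q$ therefore makes $\V(u)$ at most $1+\delta$ times \eqref{target} for all small $\epsilon$. Letting $\delta\to0$ slowly enough with $\epsilon$ preserves $\Bi(u)=o(\epsilon)$ and gives $u_\epsilon$.

\emph{Lower bound.} Fix $\delta>0$. Choose a radial mixture density $\bar p=\varphi*\Pi$ with
\[
\mathrm{KL}(\nu\,\|\,\bar p)\le\kappa+\delta,\qquad\bar p(z)\gtrsim(1+\|z\|)^{-d-1}.
\]
This is possible because averaging over orthogonal transformations does not increase the divergence, and giving weight $\delta'$ to a heavy-tailed component increases it by at most $-\log(1-\delta')$.

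Take $\Omega=\omega+r-\omega^{-1/2}$ and $f(z)=z^lG(s)$, where $s^2=z^\top z-r^2$ and $G$ is given by \eqref{EG} with $E(ir)\ne0$. By \eqref{Gbounds} and \eqref{sbounds}, Lemma~\ref{test} applies. For every feasible $u$ with $\V(u)<\infty$,
\[
\Big|\int\langle f,u\rangle\Big|\lesssim\Omega^Ne^{(\Omega^2-\omega^2)/2}\le\Omega^Ne^{r\Omega-\sqrt\omega}=o(\mathcal I).
\]
On the ball, $u$ is prescribed, and
\[
\int_{K_r}\langle f,u\rangle=a_d\int_0^rG(iy)(r^2-y^2)^{m/2-1}y\,dy\sim\tfrac12a_dE(ir)\,\mathcal I .
\]
The integral over the complement must cancel this term. Put $W=t^{2l}/(\bar p\nu)$. Since $\int\|u\|^2\bar p\le\V(u)$, the Cauchy--Schwarz inequality and the Riemann--Lebesgue lemma give
\[
\Big|\int_{K_r^c}\langle f,u\rangle\Big|^2\le\V(u)\int_{K_r^c}\frac{\|f\|^2}{\bar p}=\V(u)\Big(\frac12\int|E(s)|^2W\,d\nu+o(1)\Big).
\]
All error bounds are uniform in $u$, so
\begin{equation}\label{lower}
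\liminf_{\epsilon\to0}\frac{V_l(K_r,\epsilon)}{\mathcal I^2}\ge\frac{a_d^2E(ir)^2}{2\int|E(s)|^2W\,d\nu}.
\end{equation}

We now optimize over $E$. Choose an integer $N\ge1$ such that the image of $W\,d\nu$ under $z\mapsto s$ has density $\lesssim(1+s^2)^{N-1}$. Consider
\[
E_0(s)=\Phi(s)\Big(\frac{2ir}{s+ir}\Big)^N .
\]
It satisfies $E_0(ir)=1$, and for real $s$ we have $|E_0|=|\Phi|(2r/t)^N$ and $E_0(-s)=\overline{E_0(s)}$. By the Paley--Wiener theorem for the half-plane, $E_0(s)=\int_0^\infty\alpha_0(x)e^{ixs}dx$ for a real $\alpha_0\in H^{N-1}(\R)$ supported in $[0,\infty)$. Translation, truncation and mollification approximate $\alpha_0$ in $H^{N-1}$ by real functions in $C_c^\infty(0,\infty)$. The numerator and denominator in \eqref{lower} are continuous in this norm. Hence \eqref{lower} also holds for $E_0$.

Apply Lemma~\ref{szego} to $(2r/t)^{2N}W$. Write $W=(t^l/\nu)^2(\nu/\bar p)$, and note that $t^l/\nu=\pi a_dt^{d+l}s/(2r)$. By \eqref{means},
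\[
\inf_Q\int|E_0|^2W\,d\nu=\exp\int\log W\,d\nu\le\frac{\pi^2a_d^2}4(2r)^{2(d+l)}e^{\kappa+\delta}.
\]
Substituting into \eqref{lower} and letting $\delta\to0$ gives \eqref{target}.
\end{proof}

\subsection{Proof of Theorem \ref{ellipsoid}}
\begin{proof}
After a rotation, write $z=(v,w)\in\R^k\times\R^{d-k}$ and
\[
K=\{z:z^\top Dz\le r^2\},\qquad D=\operatorname{diag}(I_k,A),\qquad0\prec A\preceq aI_{d-k},\quad a<1 .
\]

\emph{Upper bound.} Take $Q=0$ and $\Omega=\omega+r+\omega^{-1/2}$. If $w^\top Aw<r^2$, put $\varrho=\sqrt{r^2-w^\top Aw}$ and
\[
u(v,w)=\big(v\,q_{k+2,\varrho}(\|v\|),\ w\,q_{k,\varrho}(\|v\|)\big).
\]
Elsewhere put $u(z)=z\mathbf 1\{z\in K\}$. By Proposition~\ref{correction}a, $u$ is regular and
\[
\sup_v\|u(v,w)\|^2\lesssim(1+\varrho\Omega)^{-k}\big((1+\varrho\Omega)^{-2}+\|w\|^2\big)e^{2\varrho\Omega}.
\]
Apply Proposition~\ref{correction}c in dimension $k$ for each $w$, and then convolve in $w$. This gives \eqref{smallbias}. Next, $\V(u)\le\int\sup_v\|u(v,w)\|^2dw$. The region $\varrho\le r/2$ contributes $O(e^{r\Omega})$. On the rest we use $\varrho\le r-w^\top Aw/(2r)$, which gives a contribution
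\[
\lesssim\Omega^{-k}e^{2r\Omega}\int(\Omega^{-2}+\|w\|^2)e^{-\Omega w^\top Aw/r}dw\lesssim\Omega^{-(d+k+2)/2}e^{2r\Omega}.
\]

\emph{Lower bound.} Take $\Omega=\omega-1/(2(1-a))$, and define $G$ by \eqref{EG} with $\alpha\ge0$, $\alpha\not\equiv0$. Let $\psi\ge0$ be a Schwartz function on $\R^{d-k}$ with $\psi(0)>0$ and Fourier transform supported in the unit ball. Define
\[
f(z)=w_1\psi(\sqrt\Omega\,w)G(s),\qquad s^2=z^\top Dz-r^2 .
\]
For $z=x+iy$, let $y_w$ be the last $d-k$ coordinates of $y$, and let $R=\sqrt{\|y\|^2+r^2}$. The factor $\psi(\sqrt\Omega\,w)$ has modulus $\lesssim e^{\sqrt\Omega\|y_w\|}$. By \eqref{sbounds},
\[
\Omega|\Im s|+\sqrt\Omega\|y_w\|\le\Omega R-\frac{\Omega(1-a)\|y_w\|^2}{2R}+\sqrt\Omega\|y_w\|\le\Big(\Omega+\frac1{2(1-a)}\Big)R=\omega R .
\]
Thus Lemma~\ref{test} applies with $\omega$ in place of $\Omega$. Let $u$ be feasible with $\V(u)<\infty$, and let $\tilde u$ be its component along $w_1$. Then $|\int f\tilde u|\lesssim\omega^N$.

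On $K$ we have $f\tilde u=w_1^2\psi(\sqrt\Omega\,w)G(i\sqrt{r^2-z^\top Dz})\ge0$. If $\|z\|\le\delta/\sqrt\Omega$ for a small fixed $\delta$, this is $\gtrsim w_1^2e^{r\Omega}$. Hence
\[
\int_Kf\tilde u\gtrsim\Omega^{-1-d/2}e^{r\Omega}.
\]
Outside $K$, the variable $s$ is real, so $|G(s)|\lesssim(1+\|z\|)^{-N}$ for every $N$. For a Gaussian location mixture $\bar p\gtrsim(1+\|z\|)^{-d-1}$,
\[
\Big|\int_{K^c}f\tilde u\Big|^2\le\V(u)\int_{K^c}\frac{f^2}{\bar p}\lesssim\V(u)\int w_1^2\psi(\sqrt\Omega\,w)^2dw\lesssim\V(u)\,\Omega^{-1-(d-k)/2}.
\]
The three bounds give $\V(u)\gtrsim\Omega^{-(d+k+2)/2}e^{2r\Omega}$. In both halves of the proof $\Omega-\omega$ is bounded, so the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{expansion}}
\begin{proof}
In both models $0<L''\le1$ and $|L'''|\le1$. At the true parameter, $\E[L'\mid\X]=0$ and $\E[L'^2\mid\X]=L''$. The Lindeberg--Feller theorem gives $Z_n-h_n\Rightarrow\mathcal N(0,I_d)$.

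\emph{Expansion of the robust loss.} Put $R_n(\beta)=\En[L]$, $S_n(\beta)=\sqrt{\En[L'^2]}$ and $a=\rho_n\|\beta\|$. A displacement of $\X$ matters only through its inner product with $\beta$. Hence $\Psi_n(\beta)$ is the supremum of $\E L(\langle\X,\beta\rangle+a\Delta,Y)$ over real random variables $\Delta$ coupled with $(\X,Y)\sim\mathbb P_n$ and satisfying $\E\Delta^2\le1$. With $\Delta_0=L'/S_n$, write this expectation as
\[
R_n+aS_n\E[\Delta\Delta_0]+\mathcal R(\Delta).
\]
Let $x=\|\Delta-\Delta_0\|_{L^2}$. Then $\E[\Delta\Delta_0]\le1-x^2/2$. Since $|L''|\le1$, the remainder $\mathcal R$ is $a^2$-Lipschitz on the unit ball of $L^2$. It follows that
\[
0\le\Psi_n-R_n-aS_n-\mathcal R(\Delta_0)\le\sup_{x\ge0}\big(a^2x-aS_nx^2/2\big)=\frac{a^3}{2S_n}.
\]
In the linear model $L'''=0$, and in the logistic model $|\Delta_0|\le1/S_n$. Taylor's formula therefore yields
\begin{equation}\label{robust}
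\Psi_n=R_n+aS_n+\frac{a^2\En[L''L'^2]}{2S_n^2}+O\big(a^3(S_n^{-1}+S_n^{-3})\big).
\end{equation}

\emph{Localization.} Put $\theta_n=\sqrt n\beta_n$. By passing to subsequences, we may assume that $\beta_n\to\beta_0$, that $\theta_n$ converges or $\|\theta_n\|\to\infty$, and that the 1-Lipschitz functions $b\mapsto\|\theta_n+b\|-\|\theta_n\|$ converge locally uniformly. Put $S_0=S(\beta_0)$.

Fix $b$ and let $\beta=\beta_n+b/\sqrt n$. Taylor's formula and the law of large numbers give
\begin{equation}\label{lan}
n\{R_n(\beta)-R_n(\beta_n)\}=\tfrac12b^\top J_nb-b^\top U_n+o_p(1).
\end{equation}
Also $S_n(\beta)\to_pS_0$, and $n$ times the third term in \eqref{robust} has a limit that does not depend on $b$. The gradient of $S_n^2$ is $2\En[L'L''\X]$. It is $o_p(1)$ at $\beta_n$, where its summands are centered, and it is $4\En\|\X\|^2$-Lipschitz. Hence $\sqrt n(S_n(\beta)-S_n(\beta_n))\to_p0$. Therefore
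\[
n\{\Psi_n(\beta)-\Psi_n(\beta_n)\}=\tfrac12b^\top J_nb-b^\top U_n+\tau S_0(\|\theta_n+b\|-\|\theta_n\|)+o_p(1).
\]
After adding $b^\top U_n$, the left side is convex in $b$ and converges pointwise in probability to a deterministic function. Such convergence is uniform on compact sets (Pollard, 1991). The main term on the right is uniformly strongly convex and has a tight minimizer, so the minimizers of the two sides differ by $o_p(1)$. The constraint $\beta\in B$ is asymptotically inactive.

With $T_n=J_n^{-1/2}Z_n$, we conclude that $\sqrt n\dro=v_n+o_p(1)$, where $v_n$ minimizes $\frac12(v-T_n)^\top J_n(v-T_n)+\tau S_0\|v\|$. Its optimality condition gives
\begin{equation}\label{kkt}
\|J_n(T_n-v_n)\|\le\tau S_0,\qquad T_n=v_n+\tau S_0J_n^{-1}\frac{v_n}{\|v_n\|}\quad\text{if }v_n\neq0 .
\end{equation}

\emph{The zero event.} If $\|\theta_n\|\to\infty$, then $\|Z_n\|$ and $\|v_n\|$ tend to infinity in probability. Both events in the statement then have vanishing probability.

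If $\theta_n$ converges, then $\beta_0=0$ and $\|J_nT_n\|=S_0\|\Sigma^{1/2}Z_n\|+o_p(1)$. By \eqref{robust}, the derivative of the convex function $\Psi_n$ at zero in direction $b$ is $\langle\nabla R_n(0),b\rangle+\rho_nS_n(0)\|b\|$. Thus $\dro=0$ if $\|\sqrt n\nabla R_n(0)\|<\tau S_n(0)$, and $\dro\neq0$ if the reverse strict inequality holds. We have $-\sqrt n\nabla R_n(0)=J_nT_n+o_p(1)$ and $S_n(0)\to_pS_0$. The limit law of $Z_n$ does not charge $\partial K$, so the two events agree with probability tending to one.

In both cases, the inequality in \eqref{kkt} shows that $\|v_n\|$ is bounded away from zero in probability on $\{Z_n\notin K\}$. On this event, $\dro/\|\dro\|=v_n/\|v_n\|+o_p(1)$. The two empirical factors in \eqref{adro} converge to $S_0$ and $C(\beta_0)^{-1}$. The equation in \eqref{kkt} now gives $\sqrt n\adro=T_n+o_p(1)$ there.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
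\begin{proof}
The ellipsoid $K=\{z:z^\top\Sigma z\le\tau^2\}$ has shortest semi-axis $r$, with multiplicity $k$.

\emph{Upper bound.} Let $u=u_\epsilon$. Given $\beta_n\in B_0$, pass to a subsequence on which $h_n\to h$ or $\|h_n\|\to\infty$.

In the first case $J_n\to J$. On $\{\dro=0\}$ we have $\udro=0$, and $z-u(z)=0$ on $K$. Off this event we use Theorem~\ref{expansion} and the almost everywhere continuity of $u$. The standardized error converges to $Z-u(Z)-h$, where $Z\sim\mathcal N(h,I_d)$.

In the second case the correction is $o_p(n^{-1/2})$, because $u$ vanishes at infinity. The limit is then $\mathcal N(0,I_d)$, which also proves the claim at fixed $\beta_*\neq0$. Hence $\udro$ has the guarantee $(\Bi(u),(\sqrt{\V(u)}+\sqrt d)^2)$.

\emph{Lower bound.} Let an adjustment $\widehat\beta_n$ have the guarantee $(\epsilon,M)$ with $M<\infty$. Put $W_n=\sqrt nJ^{1/2}\widehat\beta_n$, and define $Z_n$ as in Theorem~\ref{expansion} for the constant sequence zero. Under $P_0$, along a subsequence, $(Z_n,W_n)\Rightarrow(Z,W)$.

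The loss is a negative log-likelihood. By \eqref{lan}, the log-likelihood ratio of the parameter $J^{-1/2}h/\sqrt n$ against zero is $h^\top Z_n-\|h\|^2/2+o_p(1)$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law of $(Z_n,W_n)$ under this parameter is the law of $(Z,W)$ tilted by $e^{h^\top Z-\|h\|^2/2}$. Under the tilt, $Z\sim\mathcal N(h,I_d)$ and the conditional law of $W$ given $Z$ is unchanged. By the guarantee and Jensen's inequality, $g(z)=\E[W\mid Z=z]$ satisfies
\begin{equation}\label{limitproblem}
\|\E_h g(Z)-h\|\le\epsilon,\qquad\E_h\|g(Z)-h\|^2\le M\qquad\text{for all }h\in\R^d .
\end{equation}

We claim that $g$ is constant almost everywhere on $K$. On $\{\dro=0\}$, $W_n$ equals a function $W_n'$ of the features. Under $P_0$, the conditional Lindeberg--Feller theorem shows that $Z_n\Rightarrow\mathcal N(0,I_d)$ given almost every feature sequence. Let $f_1$ be bounded and continuous, and let $f_2$ be continuous with compact support in the interior of $K$. By Theorem~\ref{expansion},
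\[
\E[f_1(W_n)f_2(Z_n)]=\E[f_1(W_n')f_2(Z_n)]+o(1)=\E[f_1(W_n')]\,\E[f_2(Z)]+o(1).
\]
Therefore $\E[f_1(W)\mid Z=z]$ is constant almost everywhere on $K$. A countable determining class of functions $f_1$ proves the claim.

Let $u$ be the odd part of $z\mapsto z-g(z)$. It equals $z$ almost everywhere on $K$. Taking an odd or even part increases neither $\Bi$ nor $\V$. By \eqref{limitproblem}, $\Bi(u)\le\epsilon$ and $\sqrt{\V(u)}\le\sqrt M+\sqrt d$. For small $\epsilon$, we have shown
\[
\sqrt{V_1(K,\epsilon)}-\sqrt d\le\sqrt{\mathcal M(\epsilon)}\le\sqrt{\V(u_\epsilon)}+\sqrt d .
\]
Theorems~\ref{ball} and~\ref{ellipsoid} complete the proof.
\end{proof}

\subsection{Proof of Theorem \ref{lassothm}}
\begin{proof}
Let $\beta_n\in B_0$ be any sequence. We work on the event that $\widehat\Sigma=\En[\X\X^\top]$ is invertible, whose probability tends to one. Let $\widehat\sigma$ and $\widehat\gamma$ be the analogues of $\sigma$ and $\gamma$ for $\widehat\Sigma$, and put $\eta=n^{-1/2}\sum_iY_i\X_i$.

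\emph{The zero event.} Here $S_n(\beta)$ is the root mean squared residual. Since
\[
\min_\beta S_n(\beta)\le S_n(\dro)\le S_n(\beta_n)+\rho_n\|\beta_n\|_1,
\]
we have $\tau_n:=\tau S_n(\dro)\to_p\tau$. By its optimality conditions, $\sqrt n\dro$ is the unique minimizer of
\[
\tfrac12v^\top\widehat\Sigma v-v^\top\eta+\lambda\|v\|_1
\]
at $\lambda=\tau_n$. For the ordinary Lasso the same holds with $\tau_n=\tau$.

Let $\tilde v(\lambda)\in\R^{d-1}$ be the minimizer under the constraint $v_j=0$, and put $\zeta(\lambda)=\eta_{-j}-\widehat\Sigma_{-j,-j}\tilde v(\lambda)$. Then $\zeta(\lambda)/\lambda$ is a subgradient of the $\ell_1$ norm at $\tilde v(\lambda)$. Strong convexity gives $\|\tilde v(\lambda)-\tilde v(\lambda')\|\le\sqrt d\,|\lambda-\lambda'|/\lambda_{\min}(\widehat\Sigma)$, so $\zeta(\tau_n)=\zeta(\tau)+o_p(1)$. Define
\[
x_n=\widehat\sigma(\eta_j-\widehat\gamma^\top\eta_{-j})=\frac{(\widehat\Sigma^{-1}\eta)_j}{\widehat\sigma},\qquad c_n=-\widehat\sigma\,\widehat\gamma^\top\zeta(\tau),\qquad c=r\|\gamma\|_1 .
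\]
Given the features and $\eta_{-j}$, the variable $c_n$ is fixed and $x_n\sim\mathcal N(\sqrt n\beta_{n,j}/\widehat\sigma,1)$. Also $|c_n|\le c+o_p(1)$. The $j$th optimality condition shows that
\[
\beta^{DRO}_{n,j}=0\iff|\eta_j-\widehat\Sigma_{j,-j}\tilde v(\tau_n)|\le\tau_n\iff|x_n+\widehat\sigma\,\widehat\gamma^\top\zeta(\tau_n)|\le\widehat\sigma\tau_n .
\]
The conditional density of $x_n-c_n$ is bounded. Hence this event agrees with $\{|x_n-c_n|\le r\}$ with probability tending to one.

\emph{Upper bound.} Let $u_0,u_1$ be the corrections of Theorem~\ref{ball} for $[-r,r]$ and $l=0,1$. Use
\[
\widehat\beta_{n,j}=\mathbf 1\{\beta^{DRO}_{n,j}\neq0\}\,\frac{\widehat\sigma}{\sqrt n}\big[x_n-u_1(x_n-c_n)-c_nu_0(x_n-c_n)\big].
\]
The bracket vanishes when $|x_n-c_n|\le r$, so the indicator can be dropped asymptotically. Write $x_n-c_n=\xi_n+b_n$, where $\xi_n=x_n-\sqrt n\beta_{n,j}/\widehat\sigma$ is standard normal and independent of $(c_n,b_n)$. Along subsequences, $(c_n,b_n)\Rightarrow(c',b')$ in $\R\times[-\infty,\infty]$, with $|c'|\le c$. Set $u_l(\pm\infty)=0$. By regularity, the standardized error converges to
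\[
\xi-u_1(\xi+b')-c'u_0(\xi+b'),
\]
where $\xi\sim\mathcal N(0,1)$ is independent of $(c',b')$. Its bias is at most $\Bi(u_1)+c\,\Bi(u_0)=o(\epsilon)$. Its root mean square is at most $1+\sqrt{\V(u_1)}+c\sqrt{\V(u_0)}$.

\emph{Lower bound.} Choose $\beta_0$ in the interior of $B_0$ with $\beta_{0,j}=0$, all other coordinates nonzero, and $-\gamma^\top\operatorname{sign}(\beta_{0,-j})=\|\gamma\|_1$. Under $P_{\beta_0}$ we have $\tilde v(\tau)/\sqrt n\to_p\beta_{0,-j}$. Hence $\zeta(\tau)=\tau\operatorname{sign}(\beta_{0,-j})$ with probability tending to one, and $c_n\to_pc$.

Consider $\beta_n=\beta_0+h\Sigma^{-1}e_j/(\sigma\sqrt n)$, where $h\in\R$ and $e_j$ is the $j$th unit vector. Then $\sqrt n\beta_{n,j}/\sigma=h$, and the log-likelihood ratio against $\beta_0$ is $hx_n-h^2/2+o_p(1)$. Take any allowed estimator with guarantee $(\epsilon,M)$, and apply the argument leading to \eqref{limitproblem} to $(x_n,\sqrt n\widehat\beta_{n,j}/\sigma)$. It produces a function $g$ that satisfies \eqref{limitproblem} in dimension one and vanishes almost everywhere on $[c-r,c+r]$.

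The function $u(x)=x+c-g(x+c)$ equals $x+c$ on $[-r,r]$. It satisfies $\Bi(u)\le\epsilon$ and $\V(u)\le(\sqrt M+1)^2$. Its odd part shows that $\V(u)\ge V_1(K_r,\epsilon)$. If $c>0$, its even part shows that $\V(u)\ge c^2V_0(K_r,\epsilon/c)$. Replacing $\epsilon$ by $\epsilon/c$ changes $\omega$ by $O(1/\omega)$ and leaves the asymptotics unchanged.

Finally, Theorem~\ref{ball} in dimension one gives
\[
V_0(K_r,\epsilon)\sim\frac{e^{2r^2-\kappa_1(r)}}{4\pi r\,\omega}e^{2r\omega},\qquad
V_1(K_r,\epsilon)\sim\frac{e^{2r^2-\kappa_1(r)}}{16\pi r\,\omega^3}e^{2r\omega}.
\]
The upper and lower bounds are both asymptotic to $c^2V_0$ if $c>0$, and to $V_1$ if $c=0$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

D. Bartl, S. Drapeau, J. Ob{\l}\'oj, and J. Wiesel. Sensitivity analysis of Wasserstein distributionally robust optimization problems. \emph{Proc. R. Soc. A}, 477, 2021.

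J. Blanchet, Y. Kang, and K. Murthy. Robust Wasserstein profile inference and applications to machine learning. \emph{J. Appl. Probab.}, 56, 2019.

J. Blanchet, K. Murthy, and N. Si. Confidence regions in Wasserstein distributionally robust estimation. \emph{Biometrika}, 109, 2022.

I. Chremmos, Y. Chen, and G. Fikioris. Suboscillations with arbitrary shape. arXiv:1705.02977, 2017.

A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. \emph{Ann. Statist.}, 51, 2023.

H. Doss and J. Sethuraman. The price of bias reduction when there is no unbiased estimate. \emph{Ann. Statist.}, 17, 1989.

Y. Eliezer and A. Bahabad. Super defocusing of light by optical sub-oscillations. arXiv:1701.04755, 2017.

K. Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 39, 1953.

W. H. J. Fuchs. On the eigenvalues of an integral equation arising in the theory of band-limited signals. \emph{J. Math. Anal. Appl.}, 9, 1964.

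K. Hirano and J. R. Porter. Impossibility results for nondifferentiable functionals. \emph{Econometrica}, 80, 2012.

K. Hoffman. \emph{Banach Spaces of Analytic Functions}. Prentice-Hall, 1962.

A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.}, 15, 2014.

K. Knight and W. Fu. Asymptotics for lasso-type estimators. \emph{Ann. Statist.}, 28, 2000.

G. Lebeau and L. Robbiano. Contr\^ole exact de l'\'equation de la chaleur. \emph{Comm. Partial Differential Equations}, 20, 1995.

H. Leeb and B. M. P\"otscher. Sparse estimators and the oracle property, or the return of Hodges' estimator. \emph{J. Econometrics}, 142, 2008.

B. G. Lindsay. The geometry of mixture likelihoods: a general theory. \emph{Ann. Statist.}, 11, 1983.

R. C. Liu and L. D. Brown. Nonexistence of informative unbiased estimators in singular problems. \emph{Ann. Statist.}, 21, 1993.

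B. F. Logan. \emph{Properties of High-Pass Signals}. Doctoral thesis, Columbia University, 1965.

B. F. Logan. Bounds for the tails of sharp-cutoff filter kernels. \emph{SIAM J. Math. Anal.}, 19, 1988.

M. G. Low. Bias-variance tradeoffs in functional estimation problems. \emph{Ann. Statist.}, 23, 1995.

P. Mohajerin Esfahani and D. Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. \emph{Math. Program.}, 171, 2018.

U. K. M\"uller and Y. Wang. Nearly weighted risk minimal unbiased estimation. \emph{J. Econometrics}, 209, 2019.

D. Pollard. Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory}, 7, 1991.

B. M. P\"otscher and H. Leeb. On the distribution of penalized maximum likelihood estimators: the LASSO, SCAD, and thresholding. \emph{J. Multivariate Anal.}, 100, 2009.

E. Stefansson, D. V\"avinggren, and A. H. Ribeiro. Distributionally robust linear regression through the lens of adversarial training. arXiv:2609.39449, 2026.

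A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

Y. Xie and X. Huo. Adjusted Wasserstein distributionally robust estimator in statistical learning. \emph{J. Mach. Learn. Res.}, 25, 2024. arXiv:2303.15579.

C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B}, 76, 2014.

\endgroup
\end{document}
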